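# Distributional treatment effects by series logit weighting: weak convergence under sharp smoothness and growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution functions of two potential outcomes are estimated by weighting with a series logit propensity score having $n^\nu$ terms. Conti and De Giovanni state weak convergence of the resulting bivariate process for a propensity score with $s\ge 7l$ derivatives in dimension $l$, and for a range of $\nu$ below $1/9$. We prove it for the same estimator when $s>l$ and $l/(2s)<\nu<1/2$, and show that none of these three bounds can be improved. When the conditional outcome distributions have $t$ derivatives in the covariates, we find the exact range of $\nu$, up to its endpoints, for a version of the estimator whose fitted logits are bounded by $(\log n)^{2/3}$. This range can reach $3/4$, and it is non-empty precisely when $s+2\min(s,t)>l$. No bias correction, sample splitting or outcome model is used.

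**Keywords.** Potential outcomes, propensity score, series logit, empirical processes, weak convergence, semiparametric efficiency.

## 1. Introduction

A treatment may change the whole distribution of an outcome. With observational data, a standard way to estimate this change is to weight each unit by the inverse of its estimated probability of receiving the treatment it received. After normalization the estimates are proper distribution functions (d.f.s), and one set of weights serves for all outcomes.

Hirano, Imbens and Ridder (2003) studied the efficiency of this method for the average treatment effect, with the propensity score fitted by logistic regression on $K$ polynomials. Firpo (2007) treated quantiles. Donald and Hsu (2014) and Conti and De Giovanni (2019) treated the entire d.f.s. The main result of the last paper, its Proposition 2, is a functional central limit theorem. Its conditions are compared with ours below. Here $s$ is the smoothness of the propensity score, $t$ that of the conditional outcome d.f.s, $l$ the number of covariates, and $K=n^\nu$.

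| Result | Propensity score | Number of terms |
|---|---|---|
| Conti and De Giovanni | $s\ge 7l$ | $l/(4s-4l)<\nu<1/9$ |
| This paper, same estimator, $t=0$ | $s>l$ | $l/(2s)<\nu<1/2$ |
| This paper, bounded logits, $t\ge s$ | $s>l/3$ | $l/(4s)<\nu<3/4$ |

The last two rows are sharp, and intermediate values of $t$ are settled as well. Our counterexamples also show that the lower limit for $\nu$ in the first row is too small.

For finite-dimensional parameters, weaker conditions than the original ones are known, in part for other first steps; see Chen, Hong and Tarozzi (2008), Cattaneo (2010) and Fan et al. (2021). Cattaneo, Jansson and Ma (2019) showed that two-step estimators generally acquire a bias when $K$ is of order $\sqrt n$. The recent efficiency theorem of Han and Ding (2026) for series imputation also stays below that order.

The closest work is Su, Mou, Ding and Wainwright (2023). For the average effect in a correctly specified logistic model with sub-Gaussian regressors, they compute the bias of order $K/n$. They obtain normality up to $K\approx n^{1/2}$, and up to $K\approx n^{2/3}$ after a bias correction. One term of our expansion is the sample analogue of their bias. Polynomial regressors are not uniformly sub-Gaussian, however, and a sieve is misspecified. We allow for both, work uniformly in the argument of the d.f.s, and replace their remainder $K^{3/2}/n$ on the root-$n$ scale by $K^2/n^{3/2}$ plus a term that decreases with outcome smoothness.

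Our thresholds concern series logit weighting and are not minimax thresholds. For a mean, estimators based on higher-order influence functions are efficient when $s+t>l/2$, which is essentially necessary (Robins et al., 2009; Liu et al., 2017). Zhang, Liu and Zhang (2026) extend that approach to a fixed quantile. Those estimators use outcome regressions and U-statistic corrections.

Section 2 describes the model. Section 3 gives the weak convergence results, and Section 4 shows that their conditions are sharp. Proofs are in the Appendix.

## 2. The problem

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=TY_{(1)}+(1-T)Y_{(0)}$. Let $p(x)=P(T=1\mid X=x)$, $p_1=p$ and $p_0=1-p$. Let $F_j(y)$ and $F_j(y|x)$ be the marginal and conditional d.f.s of $Y_{(j)}$.

Fix $s>0$ and $t\ge0$, a small $\delta>0$ and a large $B$. Write $C^s$ for the usual Hölder space; for integer $s$ it consists of the $s$ times continuously differentiable functions. The model $\mathcal M(s,t)$ is defined by the following conditions.

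* (i) $(Y_{(1)},Y_{(0)})$ is independent of $T$ given $X$.
* (ii) $X\in[-1,1]^l$, and the law of $X$ dominates $\delta$ times Lebesgue measure on this cube.
* (iii) $\delta\le p\le1-\delta$ and $\|p\|_{C^s}\le B$.
* (iv) If $t>0$, then $\|F_j(y|\cdot)\|_{C^t}\le B$ for all $y$ and $j$.

For $t=0$ the conditional outcome distributions are arbitrary. Continuity in $y$ is never required, and $X$ need not have a density.

The efficient influence function for $F_j(y)$ (Hahn, 1998) is

$$Z_{j,i}(y)=\frac{I_{(T_i=j)}}{p_j(X_i)}\big(I_{(Y_i\le y)}-F_j(y|X_i)\big)+F_j(y|X_i)-F_j(y).$$

## 3. Estimation of $F_1$, $F_0$

### 3.1 Basics

Let $K=\lfloor n^\nu\rfloor$ with $0<\nu<1$. Let $V$ be the span of the first $K$ monomials, listed by non-decreasing total degree. The largest degree $m$ satisfies $m\asymp K^{1/l}$. With $L(z)=1/(1+e^{-z})$, the series logit estimator is $\hat p=L(\hat\eta)$, where $\hat\eta$ maximizes

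$$\sum_{i=1}^n\big\{T_iv(X_i)-\log(1+e^{v(X_i)})\big\}$$

over $v\in V$. We call this the *unrestricted* fit; it is defined arbitrarily if no maximum exists. The *restricted* fit maximizes the same criterion subject to

$$\max_i|v(X_i)|\le b_n=(\log n)^{2/3}.$$

Its fitted values always exist and are unique. For either fit, put $\hat p_1=\hat p$, $\hat p_0=1-\hat p$, and

$$\hat F_{j,n}(y)=\frac{\sum_iI_{(T_i=j)}I_{(Y_i\le y)}/\hat p_j(X_i)}{\sum_iI_{(T_i=j)}/\hat p_j(X_i)},\qquad W_{j,n}=\sqrt n\,(\hat F_{j,n}-F_j).$$

The unrestricted fit gives the estimator of Conti and De Giovanni.

### 3.2 Basic asymptotic results

Define

$$r=\min(s,t),\qquad \nu_-=\frac{l}{2(s+r)},\qquad \nu_+=\begin{cases}\dfrac{l}{2(l-r)},&r<l/3,\\[2mm] 3/4,&r\ge l/3.\end{cases}$$

Then $\nu_-<\nu_+$ if and only if $s+2r>l$.

**Proposition 1.** *(a) Let $\nu_-<\nu<\nu_+$ and use the restricted fit. Under every law in $\mathcal M(s,t)$,*

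$$\sup_{y\in\mathbb R}\Big|W_{j,n}(y)-\frac1{\sqrt n}\sum_{i=1}^nZ_{j,i}(y)\Big|\overset{p}{\to}0,\qquad j=1,0.\tag{1}$$

*If $t>0$, (1) holds uniformly over $\mathcal M(s,t)$. Under each law, $(W_{1,n},W_{0,n})$ converges weakly in $\ell^\infty(\mathbb R)^2$ to a tight centred Gaussian process $W$ with covariance kernel*

$$C_{jk}(y,y')=I_{(j=k)}E\,\frac{F_j(y\wedge y'|X)-F_j(y|X)F_j(y'|X)}{p_j(X)}+\operatorname{Cov}\big(F_j(y|X),F_k(y'|X)\big).$$

*(b) If $s>l$ and $\nu<1/2$, the two fits coincide with probability tending to one, uniformly over $\mathcal M(s,t)$. In particular, (1) and the weak convergence hold for the unrestricted fit, with arbitrary conditional outcome distributions, whenever $l/(2s)<\nu<1/2$.*

**Proof.** See Appendix.

The proof rests on an expansion of the imbalance $\sum_i(T_i/\hat p(X_i)-1)\mu(X_i)$, for a bounded function $\mu$. Its remainder is controlled by the sum of the *squared* leverages. For polynomials this sum is of order $K^2/n$, up to logarithms, even when leverages near the boundary are not small. The expansion holds for any linear sieve, which gives two further results.

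**Proposition 2.** *(a) Suppose that $X$ also has a density bounded by $B$. Replace $V$ by the piecewise polynomials of a fixed degree at least $s$ on $m^l\asymp n^\nu$ congruent cubes. Then Proposition 1(a) holds for the unrestricted fit on the whole range $\nu_-<\nu<\nu_+$.*

*(b) If $r>l/2$ and $\nu_-<\nu<1/2$, Proposition 1(a) holds for an arbitrary law of $X$ on the cube.*

**Proof.** See Appendix.

### 3.3 Differentiable functionals

Let $\vartheta$ be Hadamard differentiable at $(F_1,F_0)$, tangentially to a set carrying $W$. Under the conditions above, Theorem 20.8 of van der Vaart (1998) gives

$$\sqrt n\,\big(\vartheta(\hat F_{1,n},\hat F_{0,n})-\vartheta(F_1,F_0)\big)\overset d\to\vartheta'_{(F_1,F_0)}(W).$$

This covers the quantile treatment effect process on compact subintervals of $(0,1)$, when the $F_j$ have positive continuous densities near the corresponding quantiles. It also covers the Wilcoxon functional $\int F_0\,dF_1$ for continuous $F_j$, and the average treatment effect for bounded outcomes.

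## 4. Sharpness of the conditions

**Proposition 3.** *Let $0<\nu<1$, and suppose that $\nu<\nu_-$ or $\nu>\nu_+$. The following hold for both fits of Section 3.1.*

*(a) For some $\varepsilon>0$,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal M(s,t)}P\big(|W_{1,n}(0)|>n^\varepsilon\big)>0.$$

*(b) Suppose $\nu(s+t)<l/2$ or $\nu(l-t)>l/2$; for $t=0$ one of these always holds. Then there is a single law in $\mathcal M(s,t)$, with $F_j(y|x)$ jointly continuous, under which $W_{1,n}(0)$ is not bounded in probability. If $s>l$ and $\nu(s+t)<l/2$, then $X$ can be taken uniform.*

**Proof.** See Appendix.

Thus no exponent $\nu\in(0,1)$ works over the whole model when $s+2r<l$. In particular, without outcome smoothness the constant $7$ can be replaced by any number above $1$, and by none below $1$.

Part (b) also corrects Proposition 2 of Conti and De Giovanni, which assumes only continuity of the outcome d.f.s. The values $l/(4s-4l)<\nu<l/(2s)$ must be removed from its range. For $s=7l$ these are $1/24<\nu<1/14$.

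We make no claim at the endpoints $\nu_\pm$. We also leave open whether, for global polynomials and general designs, the restriction in Proposition 1(a) can be dropped when $s\le l$ or $\nu\ge1/2$. Apart from the uniform case in (b), the counterexamples use covariate laws close to the product arcsine law, whose density is unbounded near the boundary.

## Appendix – Technical lemmas and proofs

### Notation

A function of $x$ is identified with its vector of values at $X_1,\dots,X_n$. Products and quotients of vectors are coordinatewise. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the unnormalized Euclidean product and norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Positive constants $c,C$ do not depend on $n$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $V$, and put

$$h_i=\Pi_{ii},\qquad S=\sum_ih_i^2\le\sum_ih_i\le K.$$

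Let $\eta=L^{-1}(p)$ and $\xi=T-p$. Given the covariates, $w=L'(\eta)$ and $w'=L''(\eta)$ are the second and third moments of $\xi$. Let $\Gamma$ be the Moore–Penrose inverse of $\Pi\operatorname{diag}(w)\Pi$, and put $u=\Gamma\xi$. Then

$$\|\Gamma\|\le C,\qquad \Gamma(wv)=v\ \ (v\in V),\qquad \xi-wu\perp V,\qquad \sum_jw_j\Gamma_{ij}^2=\Gamma_{ii}\le Ch_i.\tag{2}$$

Let $a$ be a vector, depending only on the covariates, with $\eta+a\in V$ and $\alpha=\|a\|_\infty\le1$. By Jackson's theorem one can take $\alpha\le CK^{-s/l}$. For the restricted fit write

$$d=\hat\eta-\eta=u+a+\Delta,\qquad \bar\Delta=a+\Delta,\qquad M=S+n\alpha^2.$$

Note that $\Delta\in V$.

Lemmas 2–4 are conditional on the covariates and hold for any subspace $V$ of dimension at most $K$. In them, $A\prec A'$ means that $P(|A|>n^\varepsilon A')\le n^{-D}$ for all $\varepsilon,D>0$ and all large $n$, uniformly in $V$ and the covariates. This relation survives union bounds over polynomially many events, and $e^{Cb_n}\prec1$. Elsewhere, $O^*(A)$ means $O_p(n^\varepsilon A)$ for every $\varepsilon>0$.

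We use hypercontractivity (O'Donnell, 2014, Chapter 10): a polynomial $U$ of degree at most four in $\xi$ satisfies $E|U|^q\le C_{q,\delta}(EU^2)^{q/2}$ for $q\ge2$. By the Markov and Paley–Zygmund inequalities,

$$U\prec(EU^2)^{1/2},\qquad P(|U|\ge|EU|/2)\ge c.\tag{3}$$

### Lemmas for the expansion

**Lemma 1.** *Under (ii), $ES\le CK^2(\log n)^{2l}/n$. Let $H$ be an $L^2(P_X)$-orthonormal basis of $V$, and $\hat G=n^{-1}\sum_iH(X_i)H(X_i)^T$. If $\nu<1/2$, then $\hat G\succeq I/2$ and $\max_ih_i\le CK^2/n$ with probability tending to one.*

**Proof.** Put $\Lambda=\|H\|^2$. Then $E\|\hat G-I\|_F^2\le E\Lambda^2/n$. Split $\Pi$ according to the eigenvalues of $\hat G$. Eigenvalues at least $1/2$ contribute at most $2\Lambda(X_i)/n$ to $h_i$. The others contribute the diagonal of a projection of rank at most $4\|\hat G-I\|_F^2$. Hence $ES\le16E\Lambda^2/n$.

Write $x_k=\cos\theta_k$. We have $\Lambda(x)=\sup_{v\in V}v(x)^2/Ev^2$. Condition (ii) and the classical bounds for Legendre polynomials (Szegő, 1975, Chapter 7) therefore give

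$$\Lambda(x)\le C\prod_{k=1}^l\min(m^2,m/\sin\theta_k)\le CK^2.$$

Partition $[0,\pi]^l$ into $m^l$ congruent cubes $A$. The last display yields $\sum_A\sup_A\Lambda\le CK^2(\log n)^l$.

Next, $E[\Lambda I_A]$ is the trace of the quadratic form $v\mapsto E[v^2I_A]$ on $V$, whose eigenvalues lie in $[0,1]$. Let $D=\lceil\log n\rceil$. The $v$ whose $\theta$-derivatives of order below $D$ vanish at the centre of $A$ form a subspace of codimension at most $D^l$. Along a segment from the centre to a point of $A$, parametrized by $[0,1]$, such a $v$ is a trigonometric sum with frequencies at most $\pi/2$. Bernstein's inequality and Taylor's formula give

$$\sup_A|v|\le\frac{(\pi/2)^D}{D!}\sup|v|\le CK\frac{(\pi/2)^D}{D!}(Ev^2)^{1/2}.$$

For large $n$, all but $D^l$ eigenvalues are thus at most $1/K$. So $E[\Lambda I_A]\le D^l+1$, and $E\Lambda^2\le CK^2(\log n)^{2l}$.

If $\nu<1/2$, it follows that $E\|\hat G-I\|_F^2\to0$. On the event $\hat G\succeq I/2$ we have $h_i\le2\Lambda(X_i)/n$. ∎

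Call an $n\times n$ matrix *thin* if its operator norm is at most $C$ and its $i$-th row has squared norm at most $Ch_i$. By (2), $\Gamma A$ is thin whenever $\|A\|\le C$.

**Lemma 2.** *Let $U=\sum_i\beta_i\prod_k(A_k\xi)_i$, with two to four factors and $|\beta_i|\le C$. Suppose every $A_k$ is thin, except that one may be the identity. Then $U-EU\prec\sqrt K$.*

**Proof.** The Efron–Stein inequality and Taylor's formula give $\operatorname{Var}U\le C\sum_{q=1}^4\sum_jE(\partial_j^qU)^2$. The vector $(\partial_j^qU)_j$ is a sum of boundedly many vectors $J^Tz$. Here $J$ is the entrywise product of $q$ of the matrices, and $z_i$ is $\beta_i$ times the remaining factors. There are three cases.

* If a thin factor remains, then $E\|z\|^2\le CK$, and $\|J\|\le C$ by Schur's inequality.
* If only the identity factor remains, then $E\|J^Tz\|^2\le C\|J\|_F^2\le CK$.
* If no factor remains, $J$ contains a thin matrix $A$ and at least one other matrix. By Cauchy–Schwarz, $|(J^Tz)_j|\le C\|A_{\cdot j}\|$, so $\|J^Tz\|^2\le CK$.

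Hence $\operatorname{Var}U\le CK$, and (3) applies. ∎

**Lemma 3.** *There is a vector $\lambda$ such that $T-\hat p-\lambda\perp V$ and $\|\lambda\|_1+\|\Delta\|^2\prec M$.*

**Proof.** The Kuhn–Tucker conditions give $\lambda$ with the stated orthogonality and $\lambda_i\hat\eta_i=b_n|\lambda_i|$. Put $\tilde\eta=\eta+a+u$. By (2) and Hoeffding's inequality, $\|u\|_\infty\le b_n/2$ outside an event of probability at most $2ne^{-cb_n^2}$. Then $\|\tilde\eta\|_\infty\le b_n-1$ for large $n$, so

$$\langle\lambda,\Delta\rangle\ge\|\lambda\|_1,\qquad\langle\hat p-L(\tilde\eta),\Delta\rangle\ge\tfrac14e^{-b_n}\|\Delta\|^2.$$

Since $\Delta\in V$ and $\xi-wu\perp V$, the left sides add up to $\langle p+wu-L(\tilde\eta),\Delta\rangle$. Also $|p+wu-L(\tilde\eta)|\le|a|+u^2$. Therefore

$$\|\lambda\|_1+\tfrac14e^{-b_n}\|\Delta\|^2\le\big\||a|+u^2\big\|\,\|\Delta\|.$$

As $u_i\prec\sqrt{h_i}$, the first factor on the right is $\prec\sqrt M$. ∎

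Define the imbalance

$$R(\mu)=\sum_i(T_i/\hat p_i-1)\mu_i.$$

The next lemma is the main step. It uses the fact that residuals and fitted values are uncorrelated to first order. A similar cancellation underlies the fast remainder rates of series regression; compare Newey and Robins (2018).

**Lemma 4.** *Let $\mu,g$ be fixed vectors with $\|\mu\|_\infty\le1$, $\mu/p-g\in V$ and $\|g\|_\infty\le\rho\le C$. Then*

$$R(\mu)=\langle\xi-wu,g\rangle-\langle wa,g\rangle-\frac12\sum_iw_i'\Gamma_{ii}g_i+\mathcal E,\tag{4}$$

*where*

$$\mathcal E\prec\sqrt K+M+\sqrt M\big(\rho\sqrt K+\|\Pi(wg)\|\big).$$

**Proof.** Put $\gamma=\mu e^{-\eta}$. Since $1/\hat p=1/p+e^{-\eta}(e^{-d}-1)$, we have $R(\mu)=R_1+R_2$, where

$$R_1=\langle T-\hat p,\mu/p\rangle,\qquad R_2=\langle T-\hat p,\gamma(e^{-d}-1)\rangle.$$

The derivatives of $L$ are bounded, so coordinatewise

$$T-\hat p=\xi-wu-w\bar\Delta-\tfrac12w'u^2+O\big(|u|^3+|u||\bar\Delta|+\bar\Delta^2\big).\tag{5}$$

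By Lemma 3, $\|\bar\Delta\|^2\prec M$.

*Step 1: the term $R_1$.* The vector $\mu/p-g$ is bounded and lies in $V$. It contributes $\langle\lambda,\mu/p-g\rangle\prec M$. Now pair (5) with $g$. The remainder contributes $\prec\rho(\sqrt{KM}+M)$. Also $|\langle w\Delta,g\rangle|\le\|\Delta\|\,\|\Pi(wg)\|$. Finally, Lemma 2 replaces $\sum_iw_i'g_iu_i^2$ by its mean $\sum_iw_i'g_i\Gamma_{ii}$, with error $\prec\sqrt K$. Thus $R_1$ has the form (4). It remains to show $R_2\prec\sqrt K+M$.

*Step 2: expansion of $R_2$.* The function $z\mapsto(T_i-L(\eta_i+z))(e^{-z}-1)$ has its first four derivatives bounded by $Ce^{2b_n}$ on $|z|\le2b_n$. Expand it around $u_i$, and then expand the coefficients around zero. Since $\sum_i(u_i^4+u_i^2|\bar\Delta_i|+\bar\Delta_i^2)\prec M$, we get, up to an error $\prec M$,

$$R_2=\sum_i\gamma_i\Big\{w_iu_i^2-\xi_iu_i+\tfrac12\xi_iu_i^2-\tfrac16\xi_iu_i^3+\tfrac12(w_i'-w_i)u_i^3\Big\}+\langle\zeta_1+\zeta_2,\bar\Delta\rangle,$$

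where $\zeta_1=\gamma(2wu-\xi)$ and $\zeta_2=\gamma\xi u$.

The first two terms in braces have means $w_i\Gamma_{ii}$ and $-w_i\Gamma_{ii}$, which cancel. The next two have means $O(h_i^2)$. For the last,

$$\sum_i|Eu_i^3|\le C\sum_{i,j}|\Gamma_{ij}|^3\le C\sum_{i,j}\Gamma_{ij}^2(h_i+h_j)\le CS.\tag{6}$$

By Lemma 2 the sum over $i$ is $\prec\sqrt K+S$.

*Step 3: the term with $\zeta_2$.* We have $\|E\zeta_2\|^2\le CS$, so Lemma 2 gives $\langle\zeta_2,a\rangle\prec M+\sqrt K$. The $k$-th coordinate of $\Pi\zeta_2$ is the quadratic form $\sum_{i,j}\Pi_{ki}\gamma_i\Gamma_{ij}\xi_i\xi_j$. Its variance is at most $C\sum_i\Pi_{ki}^2h_i$. Summing over $k$ and using (3) gives $\|\Pi\zeta_2\|^2\prec S$. Hence $\langle\zeta_2,\Delta\rangle\prec M$.

*Step 4: the term with $\zeta_1$.* The linear form $\langle\zeta_1,a\rangle$ is $\prec\|a\|\le1+M$. For $\langle\zeta_1,\Delta\rangle$ we use the likelihood equations a second time. Put

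$$v=\Gamma\zeta_1=A\xi,\qquad A=\Gamma\operatorname{diag}(\gamma)\big(2\operatorname{diag}(w)\Gamma-I\big).$$

The matrix $A$ is thin and $|A_{ij}|\le C\sqrt{h_ih_j}$. In particular $v_i\prec\sqrt{h_i}$. By (2), $\langle\zeta_1,\Delta\rangle=\langle wv,\Delta\rangle$.

Pair (5) with $v\in V$. The left side is $\langle\lambda,v\rangle\prec M$, and the remainder is also $\prec M$. Thus

$$\langle wv,\Delta\rangle+\langle wv,a\rangle+\tfrac12\sum_iw_i'u_i^2v_i\prec M.$$

The second term is $\prec\|a\|$. The sum in the third has mean $\sum_{i,j}w_i'w_j'\Gamma_{ij}^2A_{ij}=O(S)$, as in (6). Its deviation from the mean is $\prec\sqrt K$ by Lemma 2. ∎

**Lemma 5.** *Let $\Theta\ge1$ bound the absolute row sums of $\Gamma$, and put $\rho_0=\|u\|_\infty+2\Theta\alpha$. If $4\Theta\rho_0\le1$ and $n$ is large, the two fits coincide and $\|d\|_\infty\le2\rho_0$. Moreover, with $\mathcal N(d)=L(\eta+d)-p-wd$,*

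$$d=u+a-\Gamma(wa)-\Gamma\mathcal N(d).\tag{7}$$

**Proof.** Since $|\mathcal N(d)|\le d^2$, the right side of (7) maps the cube $\|d\|_\infty\le2\rho_0$ continuously into itself. Brouwer's theorem gives a fixed point. By (2), it satisfies $\eta+d\in V$ and $T-L(\eta+d)\perp V$. Hence $\eta+d$ maximizes the concave likelihood over $V$. It is bounded, so it satisfies the restriction. ∎

### Proof of Proposition 1

*(a)* By symmetry it suffices to prove (1) for $j=1$. Put $\mu_y=F_1(y|\cdot)$, with $\mu_\infty=1$, and $\omega=T/\hat p$. Then

$$\sum_i\omega_iI_{(Y_i\le y)}-nF_1(y)=\sum_iZ_{1,i}(y)+D_n(y)+R(\mu_y),\tag{8}$$

where

$$D_n(y)=\sum_i\big(\omega_i-T_i/p(X_i)\big)\big(I_{(Y_i\le y)}-\mu_y(X_i)\big).$$

By Lemma 1,

$$M=O^*\big(K^2/n+nK^{-2s/l}\big).\tag{9}$$

Given covariates and treatments, the summands of $D_n$ are independent and centred. Symmetrize, order the $Y_i$, and apply Doob's maximal inequality. This bounds the conditional mean of $\sup_y|D_n(y)|$ by $C\|\omega-T/p\|$. That quantity is at most $Ce^{b_n}\|d\|\prec\sqrt{K+M}$, and so is $o_p(\sqrt n)$.

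For $R(\mu_y)$, apply Lemma 4 with $\rho=CK^{-r/l}$. Such a $g$ exists by Jackson's theorem if $t>0$; if $t=0$ take $g=\mu_y/p$. Put $\Xi(y)=\langle\xi-wu,\mu_y/p\rangle$, which equals the first term of (4). Using $\sum_ih_i\le\sqrt{nS}$, we obtain

$$R(\mu_y)-\Xi(y)\prec\sqrt K+M+\sqrt{nM}\,K^{-r/l}.\tag{10}$$

The vectors $\mu_y\in[0,1]^n$ increase with $y$, so $n+1$ of them form a net of mesh one in $\|\cdot\|_1$. Both $R(\mu)$ and $\langle\xi-wu,\mu/p\rangle$ have Lipschitz constants $\prec1$ in this norm. Hence (10) holds for the supremum over $y$. By (9), its right side is

$$O^*\big(\sqrt K+K^2/n+K^{1-r/l}+nK^{-(s+r)/l}\big).$$

This is $o_p(\sqrt n)$ because $\nu_-<\nu<\nu_+$.

Next, $\Xi(y)=\langle\xi,(I-\Gamma\operatorname{diag}(w))(\mu_y/p)\rangle$. The matrix here has bounded norm and annihilates $V$. Put

$$\varrho_n=\sup_y\min_{v\in V}n^{-1/2}\|\mu_y/p-v\|.$$

Given the covariates, $n^{-1/2}\Xi$ is a sub-Gaussian process indexed by a set of radius at most $C\varrho_n$. By monotonicity of $\mu_y$, its covering numbers at scale $z$ are at most $1+C/z^2$. Dudley's inequality gives

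$$E\Big[\sup_yn^{-1/2}|\Xi(y)|\ \Big|\ X_1,\dots,X_n\Big]\le C\int_0^{C\varrho_n}\sqrt{\log(2+C/z^2)}\,dz.$$

If $t>0$, then $\varrho_n\le CK^{-r/l}$. If $t=0$, cover the monotone family $\mu_y/p$ by finitely many $L^2(P_X)$-brackets of arbitrarily small size, and approximate their endpoints by polynomials in $L^2(P_X)$. The law of large numbers then gives $\varrho_n\to0$ in probability.

We have shown that the last two terms of (8) are $o_p(\sqrt n)$, uniformly in $y\le\infty$. Taking $y=\infty$ gives $\sum_i\omega_i=n+o_p(\sqrt n)$, and (1) follows. For $t>0$ every bound used is uniform over the model.

Finally, $Z_{j,i}(y)$ is a signed sum of four uniformly bounded families, each monotone in $y$. These have polynomial bracketing numbers, so the class is Donsker (van der Vaart, 1998, Theorem 19.5). Conditioning on $X$ gives the stated covariance.

*(b)* Since $\Delta\in V$, we have $\Delta_i^2\le h_i\|\Delta\|^2$. Lemmas 1 and 3 give

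$$\|\Delta\|_\infty^2=O^*\big(K^4/n^2+K^{2-2s/l}\big),\qquad\|u\|_\infty^2=O^*(K^2/n).$$

For $s>l$ and $\nu<1/2$ it follows that $\|d\|_\infty\to0$ in probability, uniformly over the model. The restriction is then inactive. By concavity the restricted maximum is the global one. ∎

### Proof of Proposition 2

*(a)* For piecewise polynomials, (ii) gives $\Lambda\le CK$. The matrix Chernoff inequality (Tropp, 2012) gives $\hat G\succeq I/2$ with probability tending to one. Then $h_i\le CK/n$ and $S\le CK^2/n$. The approximation properties used above are unchanged, so the proof of Proposition 1(a) applies to the restricted fit.

With probability tending to one, each cube contains at most $Cn/K$ observations. The matrix $\Gamma$ is block diagonal with entries $O(K/n)$, so $\Theta\le C$. Since $\|u\|_\infty+\alpha\to0$ in probability, Lemma 5 shows that the fits coincide.

*(b)* The lower bound in (ii) was used only for (9). Replace (9) by $M\le K+CnK^{-2s/l}$. The right side of (10) is then $O(n^{1/2-c})$ under the stated conditions. ∎

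### Lemmas for the counterexamples

From now on $n$ runs through the infinitely many values for which $V$ consists of all polynomials of degree at most $m$. Write $x_k=\cos\theta_k$. Let $\sigma$ be the product arcsine law, under which $\theta$ is uniform on $[0,\pi]^l$.

Let $H=(H_{\mathbf j})$, with $j_1+\dots+j_l\le m$, now denote the $\sigma$-orthonormal basis of $V$ formed by products of $1$ and $\sqrt2\cos(j_k\theta_k)$. Then $\|H\|^2\le2^lK$.

**Lemma 6.** *For each $q>2$ there is $\kappa>0$ with the following property. If $P_X=f\sigma$, $|f-1|\le\kappa$ and $|p-1/3|\le\kappa$, one can take $\Theta\le C_qn^{1/q}$ with probability tending to one, uniformly over these laws.*

**Proof.** Partition $[0,\pi]^l$ into cubes $A$ of side $\pi/\lceil m/\kappa\rceil$. Let $\sigma_n$ put mass $9w_i/(2n)$ at $X_i$. Since $n/K$ grows like a power of $n$, Chernoff's inequality gives $\sigma_n(A)=(1+O(\kappa))\sigma(A)$ for all $A$, with probability tending to one.

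We use the classical Marcinkiewicz–Zygmund argument. A trigonometric polynomial $z$ of degree at most $2m$ is reproduced by convolution with a smooth de la Vallée Poussin kernel. The gradient of that kernel is bounded by $Cm^{l+1}(1+m|\theta|)^{-l-1}$. Hence $\sum_A\sigma(A)\operatorname{osc}_Az\le C\kappa\|z\|_{L^1(\sigma)}$. It follows that

$$\Big|\int z\,d(\sigma_n-\sigma)\Big|\le C\kappa\|z\|_{L^1(\sigma)},\qquad\int|z|\,d\sigma_n\le C\|z\|_{L^1(\sigma)}.$$

The $L^2(\sigma)$-projection onto $V$ is a Fourier partial sum over an intersection of $2^l$ half-spaces. By M. Riesz's theorem it is bounded on $L^{q'}(\sigma)$, where $q'=q/(q-1)$, uniformly in $m$. So for each $v\in V$ there is $\tilde v\in V$ with $\|\tilde v\|_{L^{q'}(\sigma)}\le C_q$ and $\int v\tilde v\,d\sigma=\|v\|_{L^q(\sigma)}$.

Take $v=\Gamma\zeta$ with $\|\zeta\|_\infty\le1$. Then $\langle wv,\tilde v\rangle=\langle\zeta,\tilde v\rangle$, and therefore

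$$(1-C\kappa C_q)\|v\|_{L^q(\sigma)}\le\Big|\int v\tilde v\,d\sigma_n\Big|\le C\int|\tilde v|\,d\sigma_n\le CC_q.$$

Choose $\kappa$ small and apply Nikolskii's inequality $\sup|v|\le CK^{1/q}\|v\|_{L^q(\sigma)}$. ∎

Fix an integer $k\ge\max(s,t)+2$. For integers $N\asymp m$ define the polynomial

$$\psi_N=\sin^{2k}\theta_1\cos(N\theta_1)=\sum_{|j|\le k}c_j\cos((N+2j)\theta_1),\qquad c_j=\frac{(-1)^j}{4^k}\binom{2k}{k+j}.$$

It is $\sigma$-orthogonal to polynomials of degree below $N-2k$. Each differentiation in $x_1$ costs at most a factor $CN$ and two powers of $\sin\theta_1$. So $\|\psi_N\|_{C^z}\le Cm^z$ for $0\le z\le k$. Put

$$\psi=\psi_{\lceil3m/2\rceil},\qquad\Psi=\int\psi HH^Td\sigma.$$

**Lemma 7.** *There is $\beta_m\asymp1$ such that $\|H\|^2-K$ and $H^T\Psi H-\beta_mK\psi$ have $L^2(\sigma)$-norms $O(K/\sqrt m)$. Consequently $\|\Psi\|_F^2\asymp K$.*

**Proof.** The bounded functions $H_{\mathbf j}^2-1$ are orthogonal when their indices differ in every coordinate. Each is therefore orthogonal to all but $O(K/m)$ of the others. This proves the first claim.

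For the second, first replace $\psi$ by $\cos(N\theta_1)$, with $N=3m/2+O(1)$. Write $\mathbf j=(j_1,\mathbf j')$. The matrix then has entry $1/2$ at the pairs $(j_1,\mathbf j'),(N-j_1,\mathbf j')$, and zero elsewhere. Its quadratic form at $H$ is

$$\frac12\sum_{\mathbf j\in J_N}\big\{\cos(N\theta_1)+\cos((N-2j_1)\theta_1)\big\}H_{(0,\mathbf j')}^2,$$

where $J_N=\{\mathbf j:\max(j_1,N-j_1)+j_2+\dots+j_l\le m\}$.

Subtract $\cos(N\theta_1)$ from each summand. Two of the resulting functions are orthogonal if they differ in $|N-2j_1|$ and in every coordinate of $\mathbf j'$. The form is thus $\frac12|J_N|\cos(N\theta_1)$, up to $O(K/\sqrt m)$ in $L^2(\sigma)$. Moreover $|J_N|\asymp K$, and $|J_N|$ changes by $O(K/m)$ when $N$ changes by $O(1)$. Summing with the coefficients $c_j$ proves the second claim.

Finally, $\|\Psi\|_F^2=\int\psi\,H^T\Psi H\,d\sigma\asymp K$. ∎

### Proof of Proposition 3

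**Preliminaries.** A triple $(f,p,\mu)$ defines a law as follows. Let $P_X=f\sigma$, and let $p$ be the propensity score. Given $X=x$, and independently of $T$, let $Y_{(1)}=Y_{(0)}$ be uniform on $[-1,0]$ with probability $\mu(x)$ and uniform on $[0,1]$ otherwise. Then $F_1(0|x)=\mu(x)$.

Choose $q$ with $2/q<\min\{(1-\nu)/2,\nu s/l\}$, and take $\kappa\le1/4$ from Lemma 6. All triples below define laws in $\mathcal M(s,t)$ with $|f-1|\le\kappa$ and $|p-1/3|\le\kappa$.

Put $\bar h=K/n$ and $G=E[HH^T]$, and let $\hat G$ be its sample version. The matrix Bernstein inequality (Tropp, 2012) gives $\|\hat G-G\|=O^*(\bar h^{1/2})$. Hence $\max_ih_i\le C\bar h$ with probability tending to one, and uniformly in $i$,

$$h_i=n^{-1}H(X_i)^TG^{-1}H(X_i)+O^*(\bar h^{3/2}).\tag{11}$$

For a bounded non-random function $z$, the second moment of $\sum_iz(X_i)H(X_i)$ gives

$$\|\Pi z\|=O_p\big(\sqrt K\sup|z|+\sqrt n\,\|E[zH]\|\big),\qquad\|E[zH]\|\le C\sup|z|.\tag{12}$$

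By Lemmas 5 and 6, the two fits coincide and have bounded weights, with probability tending to one. Now

$$\Big(\sum_i\omega_i\Big)\big(\hat F_{1,n}(0)-F_1(0)\big)=\sum_i\omega_i(I_{(Y_i\le0)}-\mu_i)+\sum_i(\mu_i-E\mu)+R(\mu-E\mu).$$

The first two sums on the right are $O_p(\sqrt n)$. For (a) it therefore suffices to obtain

$$|R(\mu-E\mu)|\ge cn^{1/2+2\varepsilon}\tag{13}$$

with probability bounded away from zero. We treat four cases, each with a sufficiently small $\varepsilon>0$.

* A: $\nu(s+t)<l/2$ and $\nu(l-t)\le l/2$.
* B: $\nu(l-t)>l/2$.
* C: $\nu<l/(4s)$ and $\nu\le3/4$.
* D: $\nu>3/4$.

These cases are exhaustive. For $t\le s$, cases A, B and D suffice. For $t>s$, cases C and D suffice, because $\nu_+<\nu\le3/4$ forces $s<l/3$ and hence $l/(4s)>3/4$.

In cases A and B we perturb an arbitrary smooth triple $(f_0,p_*,\mu_*)$ from a small open ball around $(1,1/3,1/2)$ in $C^0\times C^s\times C^t$. We use

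$$\mu=\mu_*\pm A'\phi,\qquad A'=m^{-t}n^{-\varepsilon},$$

where $E\phi=0$ and $\|\phi\|_{C^t}\le Cm^t$. The map $R$ is linear, and the law of $(X,T)$ does not depend on the sign. So if $A'|R(\phi)|\ge cn^{1/2+2\varepsilon}$ with probability tending to one, one of the signs gives (13) with probability at least $1/2-o(1)$.

**Case A.** Take $f=f_0=1$, $\phi=\psi$ and $p=p_*+A\phi$, where $A=m^{-s}n^{-\varepsilon}$. For small $\varepsilon$ we have $nAA'\ge n^{1/2+2\varepsilon}$. Since $K\le C\sqrt n\,m^t$, this also gives $nA\ge cn^{3\varepsilon}\max(\sqrt n,K)$.

Approximate the smooth function $L^{-1}(p_*)$ within $1/n$ by an element of $V$. This gives $a=-A\phi/w+O(A^2+1/n)$. Take $g=\phi/p$, so that $wg=(1-p_*)\phi-A\phi^2$. The function $p_*$ is within $1/n$ of a polynomial of degree at most $m/4$. By orthogonality, $\|E[wgH]\|=O(A+1/n)$. Lemma 4, Lemma 1 and (12) now give

$$R(\phi)=A\sum_i\phi(X_i)^2/p(X_i)+O^*(\sqrt n+K+nA^2).$$

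The first term is of exact order $nA$ and dominates, as required.

**Case B.** Here $\nu>1/2$. Take $p=p_*=1/3$, $f=f_0+\tau\psi$ and $\phi=\psi/f$, where $\tau\in\{0,n^{-\varepsilon}\}$ is chosen below. Then $E[\phi H]=0$. We may take $a=0$ and $g=3\phi$. Also $\Gamma=\Pi/w$ and $w'/w=1/3$. Lemma 4, (11) and (12) give

$$R(\phi)=-\tfrac12\sum_ih_i\phi_i+O^*(\sqrt n+K\bar h^{1/2})=-\tfrac12J(\tau)+O^*(\sqrt n+K\bar h^{1/2}).$$

Here $J(\tau)=\operatorname{tr}(G_\tau^{-1}\Psi)$ and $G_\tau=\int f_0HH^Td\sigma+\tau\Psi$. By Lemma 7,

$$J'(\tau)=-\|G_\tau^{-1/2}\Psi G_\tau^{-1/2}\|_F^2\le-cK\qquad\text{on }[0,n^{-\varepsilon}].$$

So one of the two values of $\tau$ has $|J(\tau)|\ge cKn^{-\varepsilon}$, which dominates the remainder. With probability tending to one, $A'|R(\phi)|\ge cK^{1-t/l}n^{-2\varepsilon}\ge n^{1/2+2\varepsilon}$.

**Case C.** Let $\chi=\cos2\theta_1$. Take $f=1$, $\mu=1/2+\chi/4$ and

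$$\eta=-\log2+A_1\psi_{m-2k}+A_2\psi_{m+2k+2},\qquad A_1=n^{-1/4+2\varepsilon},\quad A_2=n^{-1/4+\varepsilon}.$$

For small $\varepsilon$, $p\to1/3$ in $C^s$ and $A_1^2\le A_2$. Since $\psi_{m-2k}\in V$, we may take $a=-A_2\psi_{m+2k+2}$. Then $M=O^*(n^{1/2+2\varepsilon})$.

We have $\chi/p=3\chi-2A_1\chi\psi_{m-2k}+O(A_2)$. The only frequency above $m$ in $\chi\psi_{m-2k}$ is $m+2$. So Lemma 4 applies to $\chi$ with

$$g=-c_kA_1\cos((m+2)\theta_1)+O(A_2).$$

Since $w=2/9+O(A_1)$, the law of large numbers gives

$$-\langle wa,g\rangle=-\big(c_k^2/9+o_p(1)\big)\,n^{1/2+3\varepsilon}.$$

By (12), $\|\Pi(wg)\|=O_p(A_1\sqrt K+A_2\sqrt n)$. As $K\le n^{3/4}$, all other terms in (4) are $O^*(n^{1/2+2\varepsilon})$. Since $E\chi=0$, this proves (13).

**Case D.** Keep $\chi$ and $\mu$ from case C. Take $p=1/3$ and $f=1+\tau\psi$, with $\tau=n^{-\varepsilon}$. Again $E\chi=0$. Put $\epsilon_n=m^{-1/2}+\bar h^{1/2}$. Choose $\varepsilon$ so small that $\epsilon_n\le\tau^3$ and $n\bar h^2\tau^2\ge n^{1/2+2\varepsilon}$ for large $n$. We must now evaluate the terms of order $n\bar h^2$.

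*Expansion.* Since $f\to1$, Lemma 6 applies for every $q$. The absolute row sums of $\Pi=w\Gamma$ are thus $O^*(1)$. Iterating (7), with $a=0$, gives in the maximum norm

$$u=O^*(\bar h^{1/2}),\qquad d_2:=-\frac{w'}{2w}\Pi u^2=O^*(\bar h),\qquad d=u+d_2+O^*(\bar h^{3/2}).$$

Likewise $\mathcal N(d)=w'u^2/2+O^*(\bar h^{3/2})$.

Let $Q=I-\Pi$ and $\Omega=Q\operatorname{diag}(\chi)\Pi$. The matrix $\Omega$ has norm at most one and annihilates polynomials of degree at most $m-2$. Hence $\|\Omega\|_F^2\le CK/m$. Consequently $\|\Omega^T\xi\|$ and $\|\Omega u\|$ are $O_p(\sqrt{K/m})$.

The likelihood equations give $T-\hat p=Q(\xi-\mathcal N(d))$. Since $\chi\in V$ and $1/\hat p=1+2e^{-d}$,

$$\tfrac12R(\chi)=-\langle\xi-\mathcal N(d),\Omega d\rangle+\big\langle Q(\xi-\mathcal N(d)),\chi(e^{-d}-1+d)\big\rangle.$$

We claim that this equals $U+O^*(n\bar h^2\epsilon_n)$, where

$$U=-\Big\langle\xi-\frac{w'}2u^2,\Omega(u+d_2)\Big\rangle+\Big\langle Q\xi,\chi\Big(\frac{u^2}2+ud_2-\frac{u^3}6\Big)\Big\rangle-\frac{w'}4\langle Qu^2,\chi u^2\rangle.$$

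For the first and third terms the claim follows from Cauchy–Schwarz and the bounds just given. For the second, replace $e^{-d}-1+d$ by $d^2/2-d^3/6+d^4/24$, at a cost $O^*(n\bar h^{5/2})$. The remaining discrepancy, multiplied by $\chi$, is a polynomial in $x$ of degree at most $4m+2$ with sample values $O^*(\bar h^2)$. The projection of $Q\xi$ onto such polynomials has norm $O_p(\sqrt K)$. The further cost is thus $O^*(\sqrt{nK}\,\bar h^2)=O^*(n\bar h^{5/2})$.

*Conditional mean.* In this paragraph expectations are conditional on the covariates. Since $u=\Pi\xi/w$ and $|\Pi_{ij}|\le C\bar h$,

$$E\xi_ju_i^2=\frac{w'}{w^2}\Pi_{ij}^2,\qquad Eu_i^2u_j^2=\frac{h_ih_j+2\Pi_{ij}^2}{w^2}+O(\bar h^3).$$

We also have

$$\operatorname{tr}\Omega=0,\qquad\sum_{i,j}(|Q_{ij}|+|\Omega_{ij}|)=O^*(n),\qquad\Big|\sum_{i,j}\Omega_{ij}\Pi_{ij}^2\Big|\le C\|\Omega\|_F\,\bar h\sqrt K\le Cn\bar h^2\epsilon_n.$$

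The mean of the first term of $U$ is therefore a constant multiple of $\langle h,\Omega h\rangle$, up to $O^*(n\bar h^2\epsilon_n)$.

Consider the homogeneous cubic map $\Phi(u)=\chi(ud_2-u^3/6)$. The vectors $Q\xi$ and $u$ are uncorrelated, so all pairings vanish in $E\langle Q\xi,\Phi(u)\rangle$. What remains is the fourth cumulant of $\xi_1$ times $\sum_j\langle Q_{\cdot j},\Phi(\Pi_{\cdot j}/w)\rangle$. This is $O^*(n\bar h^3)$.

The two other contributions to $EU$ are

$$\frac{w'}{2w^2}\sum_{i,j}\chi_iQ_{ij}\Pi_{ij}^2\qquad\text{and}\qquad-\frac{w'}{4w^2}\Big\{\langle Qh,\chi h\rangle+2\sum_{i,j}\chi_iQ_{ij}\Pi_{ij}^2\Big\}+O^*(n\bar h^3).$$

The double sums cancel. Since $\langle Qh,\chi h\rangle=\langle Qh,\chi Qh\rangle+\langle h,\Omega h\rangle$, we obtain

$$EU=-\frac{w'}{4w^2}\langle Qh,\chi Qh\rangle+O\big(|\langle h,\Omega h\rangle|\big)+O^*(n\bar h^2\epsilon_n).\tag{14}$$

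*Size of the mean.* Here $G=I+\tau\Psi$. By (11) and Lemma 7,

$$\|h-\bar h(1-\beta_m\tau\psi)\|=o_p(\sqrt n\,\bar h\tau).$$

By (12), $\|\Pi\psi\|=O_p(\sqrt K+\tau\sqrt n)=o_p(\sqrt n)$. Both $Q$ and $\Omega$ annihilate constants. So $Qh+\beta_m\bar h\tau\psi$ and $\Omega h$ have norms $o_p(\sqrt n\,\bar h\tau)$. Using $\langle h,\Omega h\rangle=\langle Qh,\Omega h\rangle$, (14) becomes

$$E[U\mid X_1,\dots,X_n]=-\frac{w'}{4w^2}\,n\bar h^2\tau^2\Big\{\beta_m^2\int\chi\psi^2d\sigma+o_p(1)\Big\}.$$

For large $m$ the integral equals $-\frac12\binom{4k}{2k+1}4^{-2k}\ne0$. Since $U$ has degree at most four in $\xi$, (3) gives $|U|\ge cn\bar h^2\tau^2$ with probability bounded away from zero. This proves (13) and completes part (a).

**A single law.** The passage to one fixed law is in the spirit of Ritov and Bickel (1990); we use Baire's theorem. Take the closure of the smooth triples in $C^0\times C^s\times C^t$, with $\int f\,d\sigma=1$. Hold $f=1$ fixed in case A, and $p=1/3$ fixed in case B. The small open ball around $(1,1/3,1/2)$ in this closure is a Baire space.

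Let $\mathcal U_j$ be the set of triples in the ball with the following property: for some $n\ge j$, with probability greater than $1/4$, the two fits coincide and $|W_{1,n}(0)|>j$.

The set $\mathcal U_j$ is open. Indeed, for fixed $n$ the law of the sample is continuous in total variation as a function of the triple, and $F_1(0)$ is continuous too. It is also dense, because the perturbed triples in cases A and B converge to the arbitrary smooth triple from which they start. Any triple in $\bigcap_j\mathcal U_j$ gives the required law.

Finally, let $s>l$ and $\nu(s+t)<l/2$, so that $\nu<1/2$. Repeat case A with $X$ uniform and $\phi=\psi/\sin\theta_1$. This function lies in $C^{k-1}$ and satisfies the same derivative bounds up to that order. It has $E\phi^2\asymp1$. The substitution $x_1=\cos\theta_1$ shows that it is Lebesgue-orthogonal to polynomials of degree below $3m/2-2k$. Lemma 1 gives (12) for the orthonormal basis of the uniform law. The proof of Proposition 1(b) gives coincidence of the fits and bounded weights. The rest of case A and the Baire argument are unchanged. ∎

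## References

Cattaneo, M. D. (2010). Efficient semiparametric estimation of multi-valued treatment effects under ignorability. *J. Econometrics* 155.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Ann. Statist.* 36.

Conti, P. L. and De Giovanni, L. (2019). Estimation of distributional effects of treatment and control under selection on observables: consistency, weak convergence, and applications. arXiv:1904.12159.

Donald, S. G. and Hsu, Y.-C. (2014). Estimation and inference for distribution functions and quantile functions in treatment effect models. *J. Econometrics* 178.

Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y. and Yang, X. (2021). Optimal covariate balancing conditions in propensity score estimation. arXiv:2108.01255.

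Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

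Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
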